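# Sharp scaling laws for weighted ℓ₁ minimization under a budget on the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Well-chosen weights let ℓ₁ minimization recover a signed support from fewer measurements. We determine the largest possible saving when an oracle picks the weights from a fixed family with at most $\binom nb$ members, or with at most $2b$ linear parameters. The matrix and noise are Gaussian and the support is a uniformly random $k$-set, with $k\to\infty$, $k\le n^{1-\delta}$, $1\le b\le(1-\delta)k$ and more than $k$ measurements. If the oracle sees only the signal, the best threshold is $2(k-b)\log n$. If it also sees the matrix and the noise, the best threshold is $2(k-b)\log(n/b)$, and no list of $\binom nb$ convex penalties does better. The lower bounds hold at every positive noise level $\sigma$. Both thresholds are attained when the smallest nonzero magnitude is much larger than $\sigma/\sqrt k$.

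## I. Introduction

A $k$-sparse vector $x^*\in\mathbb R^n$ with support $S$ is observed through
$$y=Ax^*+Z,$$
where $A=[A_1,\dots,A_n]\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries and $Z\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. We seek $\operatorname{sign}(\hat x)=\operatorname{sign}(x^*)$ from
$$\hat x\in\arg\min_x\ \frac1{2m}\|Ax-y\|_2^2+h\|Wx\|_1,\tag{1}$$
where $h>0$, $W=\operatorname{diag}(w)$ and $w\in[0,\infty)^n$.

For large enough nonzero entries, Zhang, Mitra, Huang and Michelusi [1] give a sufficient sample size of about $2\eta k\log(n-k)$, where
$$\eta=\frac{\|w_S\|_2^2}{k\min_{j\notin S}w_j^2}.$$
They propose optimizing the weights to make $\eta$ small. Their simulations reach $\eta=1/2$ and $\eta=1/4$ by lowering the weights on $S$, so those weights already contain the whole support.

With unrestricted weights, $\eta$ can be zero. The question is therefore how much the weights must be told, or how many of their parameters must be tuned, to obtain a given saving. This paper answers it to first order, for uniformly random supports of sublinear size.

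## II. Main Results

The signal consists of fixed nonzero values $\beta_1,\dots,\beta_k$ placed at uniformly random distinct positions. The positions, $A$ and $Z$ are independent. Write $\beta_{\min}=\min_l|\beta_l|$. We fix $\delta,\epsilon\in(0,1)$, let $n\to\infty$, and assume throughout that
$$k\to\infty,\qquad k\le n^{1-\delta},\qquad 1\le b\le(1-\delta)k,\qquad m>k,\tag{2}$$
with $b$ an integer. The abbreviation w.h.p. means with probability tending to one.

A deterministic family $\mathcal W\subset[0,\infty)^n$ has *budget* $b$ if at least one of the following holds:

- **(F)** $|\mathcal W|\le\binom nb$, so that naming a member takes no more bits than naming $b$ indices.
- **(L)** $\mathcal W$ lies in a linear subspace of dimension at most $2b$.

The family may depend on $n,k,m,\sigma$ and the $\beta_l$. A *signal oracle* selects a member as a function of $x^*$. A *full oracle* selects it as a function of $(x^*,A,Z)$. A program *succeeds* if its minimizer is unique and has the signs of $x^*$. It *fails* if no minimizer has those signs.

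We begin with the optimality conditions used in [1], [2]. Put $u_S=\operatorname{sign}(x^*_S)$, $A_S^+=(A_S^TA_S)^{-1}A_S^T$, and
$$\begin{aligned}\rho(w,\tau)&=(A_S^+)^TW_Su_S+\tau(I-A_SA_S^+)Z,\\ x_S^\dagger&=x_S^*+A_S^+Z-mh(A_S^TA_S)^{-1}W_Su_S.\end{aligned}$$

**Lemma 1.** *Let $\rho=\rho(w,1/(mh))$. Almost surely, if (1) does not fail, then $|A_j^T\rho|\le w_j$ for all $j\notin S$. If these inequalities are strict and $\operatorname{sign}(x_S^\dagger)=u_S$, then (1) succeeds.*

Our lower bounds depend on the weights only through their order. For $i\in S$, let
$$R_i(w)=\#\{j\notin S:\ w_j\le w_i\},$$
and write $\log^+t=\log\max(1,t)$.

**Lemma 2.** *Consider $M$ subspaces of $\mathbb R^n$ of dimension at most $d$, which may depend on $x^*$ but not on $(A,Z)$. Set $K=3\log M+3(d+2)\log(5n)$. W.h.p., every $w\ge0$ in these subspaces for which (1) does not fail at some $h>0$ satisfies*
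$$2\sum_{i\in S}\log^+\frac{R_i(w)}K\le(\sqrt m+4\sqrt k)^2.\tag{3}$$

**Lemma 3.** *Let $\mathcal W$ have budget $b$, let $1\le a\le k$, and fix $\gamma>0$. W.h.p., every $w\in\mathcal W$ satisfies*
$$\sum_{i\in S}\log^+\frac{R_i(w)}a\ge(k-b-\gamma k)\log\frac na.\tag{4}$$

Appendix A proves the three lemmas.

*Remark 1.* Lemma 2 uses the double sampling argument for ε-nets [3]. Case (F) of Lemma 3 uses Rankin's counting trick [4]. Case (L) combines Clarkson–Shor sampling [5] with McMullen's upper bound theorem [6]. That theorem is the reason why two real parameters are worth only one index.

The sufficient conditions in Theorems 1 and 2 use any $h$ with
$$\frac{\sigma}{h\sqrt k}\to0,\qquad \frac h{\beta_{\min}}\to0.\tag{5}$$
Such an $h$ exists when $\sqrt k\,\beta_{\min}/\sigma\to\infty$.

**Theorem 1 (signal oracle).** *Assume (2).*

*(a) Let $m\le(1-\epsilon)\,2(k-b)\log n$. For every family of budget $b$ and every signal oracle, w.h.p. (1) fails for all $h>0$.*

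*(b) Let $m\ge(1+\epsilon)\,2(k-b)\log n$ and assume (5). There are a family satisfying both (F) and (L) and a signal oracle for which (1) succeeds w.h.p.*

**Theorem 2 (full oracle).** *Assume (2).*

*(a) Let $m\le(1-\epsilon)\,2(k-b)\log(n/b)$. For every family $\mathcal W$ of budget $b$, w.h.p. (1) fails for all $w\in\mathcal W$ and all $h>0$.*

*(b) Let $m\ge(1+\epsilon)\,2(k-b)\log(n/b)$ and assume (5). There are a family satisfying both (F) and (L) and a full oracle for which (1) succeeds w.h.p.*

Next, replace $h\|Wx\|_1$ in (1) by an arbitrary proper convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The regularization parameter is now part of $f$.

**Theorem 3 (convex penalties).** *Assume (2).*

*(a) Let $m\le(1-\epsilon)\,2(k-b)\log(n/b)$. For every deterministic list of at most $\binom nb$ convex penalties, w.h.p. all of them fail.*

*(b) Let $m\ge(1+\epsilon)\,2(k-b)\log(n/b)$. Suppose that $\max_l|\beta_l|/\beta_{\min}$ is bounded and $\sigma/\beta_{\min}\to0$. There are such a list and a signal oracle for which the program succeeds w.h.p.*

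Appendix B proves the theorems.

*Remark 2.* By Theorem 1, the smallest factor that a signal oracle with budget $b$ can put in place of $\eta$ is $1-b/k$. No sharper analysis of (1) can lower it. Under (F), the proof of part (b) also applies to Modified-CS [7], which gives weight zero to known support indices and weight one to the rest. Thus Modified-CS is, to first order, the best way to turn a given number of bits about the signal into weights.

*Remark 3.* With $d=2b$ linear parameters tuned by a full oracle, the threshold is
$$(2k-d)\log(n/d).$$
For bounded $d$ this is Wainwright's threshold [2] to first order. The lower bound covers every method of tuning within a fixed subspace, including cross-validation. The upper bounds are oracle constructions that prove sharpness, and are not algorithms.

*Remark 4.* Among lists of $\binom nb$ convex penalties, weighted ℓ₁ norms are optimal for a full oracle. For a signal oracle, under the assumptions of Theorem 3(b), they lose exactly the factor $\log n/\log(n/b)$. The better penalty uses the latent group norm [8] and a coloring of supports, as in zero-error coding with side information [9].

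*Remark 5.* The closest earlier results are [1] and [2], which treat a given weight vector. Optimal weights for noiseless recovery under a given prior are studied in [10], [11], and a recent sufficient condition for weighted sign recovery appears in [12]. Celentano and Montanari [13] bound the estimation error of symmetric convex penalties when $m$ is proportional to $n$. Here the side information itself is optimized, subject only to its size. We know of no earlier sharp threshold for that problem.

## III. Numerical Results

We evaluate the thresholds in the setting simulated in [1], where $k=\lceil0.4\sqrt n\rceil$, $\beta_l=\pm1$ and $\sigma=0.5$. The choice $h=k^{-1/4}$ satisfies (5). The table gives the limiting critical value of $m/[2k\log(n-k)]$. Its entries come from Theorems 1 and 2, and no simulation was run.

| Budget $b$ | Signal oracle | Full oracle |
|---|---|---|
| $1$ | $1$ | $1$ |
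| $n^{1/4}$ | $1$ | $3/4$ |
| $k/\log n$ | $1$ | $1/2$ |
| $k/2$ | $1/2$ | $1/4$ |
| $3k/4$ | $1/4$ | $1/8$ |

For weights chosen from the signal, the factor $1/2$ of [1] costs asymptotically half the bits of the support, or $k$ linear parameters. A full oracle obtains the same factor with $o(k)$ parameters.

## Appendix A

We use two standard facts. First, for $G\sim\mathcal N(0,1)$ and $t\ge0$,
$$\mathbb P(|G|>t)\le e^{-t^2/2},\qquad \mathbb P(G>t)\ge e^{-(t+2)^2/2}.\tag{6}$$
The lower bound follows by integrating the density over $[t,t+1]$. Second, with probability at least $1-2e^{-k/2}$, all singular values of $A_S$ lie within $2\sqrt k$ of $\sqrt m$ [14].

Since $m>k$ and $\sigma>0$, almost surely $A_S$ has full column rank and $y$ is outside its range. Constants $C$ may depend on $\delta,\epsilon,\gamma$.

### A. Proof of Lemma 1

Put $\rho=(y-A\hat x)/(mh)$. The vector $\hat x$ is a minimizer exactly when $A_j^T\rho=w_j\operatorname{sign}(\hat x_j)$ on its support and $|A_j^T\rho|\le w_j$ elsewhere. If $\hat x$ has the signs of $x^*$, the equations give $\hat x_S=x_S^\dagger$ and $\rho=\rho(w,1/(mh))$.

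Conversely, the stated conditions make $(x_S^\dagger,0)$ a minimizer. All minimizers have the same residual, so the strict inequalities force them to vanish off $S$. Full rank of $A_S$ gives uniqueness. ∎

### B. Proof of Lemma 2

Condition on $(x^*,A_S,Z)$. For $\tau>0$, say that column $j\notin S$ *violates* $(w,\tau)$ if $|A_j^T\rho(w,\tau)|>w_j$. These events are independent, with probabilities $p_j=\mathbb P(|G|>w_j/\|\rho\|_2)$. Let $E$ be the event that some pair $(w,\tau)$ with $\sum_jp_j\ge K$ has no violation.

Draw independent copies $A_j'$ of the columns outside $S$. On $E$, Chebyshev's inequality shows that with probability at least $1/2$, at least $K/2$ of the copies violate that same pair.

Now condition on the unordered pairs $\{A_j,A_j'\}$. On each subspace, the set of violating columns is determined by which of at most $4n$ linear forms in $(w,\tau)$ are positive. By Sauer's lemma there are at most $(5n)^{d+1}$ such sets. A given set of size at least $K/2$ consists only of copies with probability at most $2^{-K/2}$. Hence
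$$\mathbb P(E)\le2M(5n)^{d+1}2^{-K/2}\le1/n.$$

Outside $E$, Lemma 1 shows that a program which does not fail has $\sum_jp_j<K$. Put $\lambda_i=w_i/\|\rho\|_2$ for $i\in S$. By (6),
$$R_i\,e^{-(\lambda_i+2)^2/2}\le K,\qquad\text{so}\qquad\sqrt{2\log^+(R_i/K)}\le\lambda_i+2.$$
Since $A_S^T\rho=W_Su_S$, w.h.p. $\|\lambda\|_2\le\|A_S\|\le\sqrt m+2\sqrt k$. The triangle inequality gives (3). ∎

### C. Proof of Lemma 3

*Case (F).* Fix $w$ and sort the indices by increasing weight, breaking ties in a fixed way. For $i\in S$, let $r_i\le R_i$ count the indices outside $S$ that precede $i$. The multiset $\{r_i\}$ determines $S$.

Put $s=\log(n/k)/\log(n/a)\in(0,1]$ and $q_j=\max(1,j/a)^{-s}$ for $0\le j<n$. For $j\ge1$,
$$q_j\le(a/j)^s=(k/n)(n/j)^s\le k/j,$$
so $\sum_jq_j\le2k\log n$. With $z=1/\log n$, summing over all multisets of size $k$ gives
$$\sum_{\{r_i\}}\prod_iq_{r_i}\le z^{-k}\prod_j(1-zq_j)^{-1}\le z^{-k}e^{2z\sum_jq_j}\le(e^4\log n)^k.$$

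If (4) is false, then $\prod_iq_{r_i}\ge(k/n)^{k-b-\gamma k}$. So (4) is false for at most $(n/k)^{k-b-\gamma k}(e^4\log n)^k$ supports. Now use $\binom nk\ge(n/k)^k$ and $\binom nb\le e^k(n/k)^b$. The probability that (4) is false for some $w\in\mathcal W$ is at most
$$\big(e^5(k/n)^\gamma\log n\big)^k\to0.$$

*Case (L).* There are points $v_1,\dots,v_n\in\mathbb R^{2b}$ such that every $w\in\mathcal W$ has the form $w_j=v_j^T\theta$. Each nonempty proper set $\{j:w_j\le c\}$ is strictly separated from its complement by a hyperplane. There are finitely many such sets, so we may perturb the points into general position and keep all these separations. Fix a large integer $L>5$.

*Claim.* Any set $P$ of $Lk$ of the points has at most $2^{9k+1}e^kL^b$ nonempty subsets of size at most $5k$ that are cut off by a hyperplane.

Let $H$ be such a subset. The affine functions that are nonnegative on $H$ and nonpositive on $P\setminus H$ form a nonzero pointed polyhedral cone. An extreme ray gives an oriented hyperplane through exactly $2b$ points, with at most $5k$ points strictly on its positive side. This hyperplane determines $H$ up to $2^{2b}$ choices.

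To count these hyperplanes, keep each point of $P$ independently with probability $1/2$. Say that a hyperplane survives if its $2b$ points are kept and the points on its positive side are deleted. This has probability at least $2^{-2b-5k}$.

If more than $2b$ points are kept, the survivors define distinct facets of their convex hull. Otherwise there are at most two survivors. The upper bound theorem [6] states that a $2b$-dimensional polytope with $N$ vertices has at most $\frac N{N-b}\binom{N-b}b\le2\binom Nb$ facets. Hence there are at most $2^{2b+5k+1}\binom{Lk}b$ hyperplanes. Since $\binom{Lk}b\le e^kL^b$, the claim follows.

Let $B$ be the event that some $w\in\mathcal W$ has at least $t=\lceil b+\gamma k/2\rceil$ indices $i\in S$ with $R_i\le n/L$. On $B$, some set $H=\{j:w_j\le c\}$ contains at least $t$ indices of $S$ and at most $n/L$ others. Form $P$ by adding $(L-1)k$ uniformly random other indices to $S$. On average at most $2k$ of them fall in $H$, so $|H\cap P|\le5k$ with probability at least $1/2$.

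Given $P$, the support is a uniform $k$-subset of $P$. A fixed subset of $P$ of size at most $5k$ contains $t$ support indices with probability at most $2^{5k}L^{-t}$. By the claim,
$$\mathbb P(B)\le4\big(2^{14}eL^{-\gamma/2}\big)^k,$$
which tends to zero when $L$ is large enough. Outside $B$, at least $k-b-\gamma k/2$ terms in (4) are at least $\log(n/a)-\log L$. This gives (4) for large $n$. ∎

## Appendix B

Set $a=1$ for Theorem 1 and $a=b$ for Theorems 2 and 3. By (2),
$$(k-b)\log(n/a)\ge\delta^2k\log n.\tag{7}$$

### A. Proof of Theorems 1(a) and 2(a)

For Theorem 1, apply Lemma 2 to the span of the selected vector, with $M=d=1$. For Theorem 2, apply it with $(M,d)=(\binom nb,1)$ under (F), and with $(M,d)=(1,2b)$ under (L). In each case $K\le Ca\log n$.

Apply Lemma 3 with $\gamma=\epsilon\delta/2$. W.h.p., any of the programs in question that does not fail satisfies
$$(\sqrt m+4\sqrt k)^2\ge(2-\epsilon)(k-b)\log(n/a)-2k\log(C\log n).$$
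By hypothesis, the left side is at most $(2-2\epsilon)(k-b)\log(n/a)+o(k\log n)$. In view of (7), this is impossible for large $n$. ∎

### B. Proof of Theorems 1(b) and 2(b)

Put $\gamma=\epsilon\delta/30$, $c=\epsilon\delta/10$ and $D=\sqrt{2/\delta}$. By (7), $m\ge2\delta^2k\log n$, so w.h.p. all singular values of $A_S$ are $(1+o(1))\sqrt m$.

*Step 1: base weights.* If $b\le\gamma k$, let $w^0$ be the all-ones vector and $\mathcal W_0=\{w^0\}$.

Otherwise put $n_1=\lfloor(1-3\gamma)bn/k\rfloor$. Let $\mathcal W_0$ consist of the vectors
$$w^0_j=\prod_{i\in T}(j-i)^2\quad(j\le n_1),\qquad w^0_j=1\quad(j>n_1),$$
for $T\subset\{1,\dots,n_1\}$ with $|T|\le(1-2\gamma)b$. These are the classical polynomials that show cyclic polytopes to be neighborly; see [15].

The oracle takes $T=S\cap\{1,\dots,n_1\}$ if this is allowed, and $T=\emptyset$ otherwise. By Chebyshev's inequality, w.h.p. the first choice is allowed and $|T|\ge(1-4\gamma)b$.

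In both cases, w.h.p.,
$$w^0_j\ge1\ \ (j\notin S),\qquad w_i^0\le1\ \ (i\in S),\qquad\|w_S^0\|_2^2\le k-b+4\gamma k.$$
The polynomials have degree at most $(2-4\gamma)b$, and $\binom n{t+1}\ge\frac12n^\delta\binom nt$ for $t<k$. So in both cases, for large $n$,
$$|\mathcal W_0|\le\binom nbn^{-\gamma\delta b},\qquad\dim\operatorname{span}\mathcal W_0\le(2-3\gamma)b.\tag{8}$$

*Step 2: zero entries.* Let $g\in\mathbb R^S$ be a function of $(x^*,A_S,Z)$ with $\|g\|_2\le\|w_S^0\|_2+\gamma\sqrt k$, and put
$$\rho^0=(A_S^+)^Tg+(I-A_SA_S^+)Z/(mh).$$
By (5), w.h.p.,
$$\|\rho^0\|_2^2\le(1+o(1))\frac{k-b+7\gamma k+\sigma^2/h^2}m\le\frac1{(2+\epsilon)\log(n/a)}.$$

Given $x^*$, the scores $G_j=A_j^T\rho^0/\|\rho^0\|_2$, $j\notin S$, are i.i.d. standard normal and independent of $(A_S,Z)$. Define
$$\mathcal D=\{j\notin S:\ G_j^2>(2+\epsilon/2)\log(n/a)\}.$$
By (6), $\mathbb E|\mathcal D|\le an^{-\epsilon\delta/4}$, and w.h.p. $\max_j|G_j|\le2\sqrt{\log n}$. Put $\nu=\sqrt{(2+\epsilon/2)/(2+\epsilon)}<1$. Then, w.h.p.,
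$$|\mathcal D|\le an^{-2c},\qquad|A_j^T\rho^0|\le D\ \ (j\in\mathcal D),\qquad|A_j^T\rho^0|\le\nu\ \ (j\notin S\cup\mathcal D).\tag{9}$$

*Step 3: nonzero entries.* Let $w$ be independent of $(A_S,Z)$ given $x^*$, with $\|w_S\|_\infty\le1+D$. Put $v=W_Su_S$ and $\Sigma=A_S^TA_S$. Block inversion gives
$$(\Sigma^{-1}v)_i=(\Sigma^{-1})_{ii}\big(v_i-A_i^T(A_{S\setminus i}^+)^Tv_{S\setminus i}\big).$$
The vector multiplying $A_i^T$ is independent of $A_i$, and w.h.p. its norm is $O(\sqrt{k/m})$ for all $i$. By (6) and a union bound, w.h.p. $\|\Sigma^{-1}v\|_\infty\le C/m$.

Likewise $\|A_S^+Z\|_\infty\le C\sigma\sqrt{\log n/m}$ w.h.p. Therefore
$$\|x_S^\dagger-x_S^*\|_\infty\le C(h+\sigma/\sqrt k)=o(\beta_{\min}),$$
and the sign condition of Lemma 1 holds.

For $a=1$, take $w=w^0$ and $g=W_S^0u_S$. By (9), $\mathcal D$ is empty. Lemma 1 and (8) prove Theorem 1(b).

*Step 4: correction by the full oracle.* Let $a=b$. If $b\le n^{\epsilon/4}$, Theorem 1(b) applies with $\epsilon/2$ in place of $\epsilon$. Assume therefore that $b>n^{\epsilon/4}$.

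Fix a partition of the indices into $q=\lceil\gamma b\rceil$ blocks of size at most $2n/q$. Take $g=W_S^0u_S$, let $U$ be the union of the blocks that meet $\mathcal D$, and select
$$w=w^0+D\,\mathbf 1_U.$$
This multiplies the size of the family by at most $2^q$ and adds at most $q$ dimensions. By (8), both (F) and (L) still hold. Step 3 applies, because $w$ depends only on $x^*$ and the scores $G_j$.

By the Chernoff bound for sampling without replacement, w.h.p. every block contains at most $12(k/q)\log n$ support indices. Then (9) gives $|U\cap S|\le kn^{-c}$. So $\Delta=\rho(w,1/(mh))-\rho^0$ satisfies
$$\|\Delta\|_2\le2D\sqrt{kn^{-c}/m}\le n^{-c/2}.$$

For $j\notin S$, the vector $\Delta$ depends on $A_j$ only through whether $j\in\mathcal D$. It thus equals one of two vectors that are independent of $A_j$. Applying (6) to both, w.h.p.
$$\max_{j\notin S}|A_j^T\Delta|\le2\sqrt{\log n}\,\|\Delta\|_2=o(1).$$
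Hence $|A_j^T\rho|\le D+o(1)<w_j$ on $\mathcal D$, and $|A_j^T\rho|\le\nu+o(1)<w_j$ on the other indices outside $S$. Lemma 1 proves Theorem 2(b). ∎

### C. Proof of Theorem 3(a)

The idea is to move the true columns to other positions, which leaves $y$ unchanged, and to show that few placements can be recovered.

Fix a penalty and rescale it so that the objective is $\frac12\|y-Ax\|_2^2+f(x)$. Let $I_l$ be the position of $\beta_l$, and put $s_l=\operatorname{sign}(\beta_l)$ and $\alpha_l=A_{I_l}$. Condition on $\alpha_1,\dots,\alpha_k$ and $Z$, which determine $y$ and are independent of $I=(I_l)$. We may assume $\|A_S\|\le\sqrt m+2\sqrt k$, since this event does not depend on $f$.

*Step 1: comparing placements.* For a tuple $J$ of $k$ distinct positions, consider
$$\min_{v\in\mathbb R^k}\ \frac12\Big\|y-\sum_lv_l\alpha_l\Big\|_2^2+f\Big(\sum_lv_le_{J_l}\Big),$$
where $e_j$ is the $j$th coordinate vector. Call $J$ *admissible* if this problem has a finite value $V(J)$, attained at some $v^J$ with signs $(s_l)$. Its residual $r^J$ is then unique and nonzero. Put $g_l(J)=s_l\alpha_l^Tr^J/\|r^J\|_2$. Under our conditioning, all these quantities are deterministic.

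Suppose that a minimizer $\hat x$ of the full program has the signs of $x^*$. Then $I$ is admissible and $A^Tr^I\in\partial f(\hat x)$. For admissible $J$, convexity gives
$$\begin{aligned}f\Big(\sum_lv_l^Je_{J_l}\Big)&\ge f(\hat x)+\Big(\sum_lv_l^JA_{J_l}-A\hat x\Big)^Tr^I,\\ \tfrac12\|r^J\|_2^2&\ge\tfrac12\|r^I\|_2^2+\Big(A\hat x-\sum_lv_l^J\alpha_l\Big)^Tr^I.\end{aligned}$$
Adding these yields
$$V(J)-V(I)\ge\|r^I\|_2\sum_l|v_l^J|\left(\frac{s_lA_{J_l}^Tr^I}{\|r^I\|_2}-g_l(I)\right).\tag{10}$$
Terms with $J_l=I_l$ vanish.

*Step 2: discretization.* Put $\ell=\min\{k,\lceil4b/(\epsilon\delta)\rceil\}$ and $\omega=\sqrt{m/k}+5$. We have $\sum_lg_l(I)^2\le\|A_S\|^2$. One of the $k$ cyclic intervals $\Lambda\subset\{1,\dots,k\}$ of length $\ell$ carries at most the fraction $\ell/k$ of this sum. Rounding $|g_l(I)|$ upward gives integers $t_l\ge0$ with
$$g_l(I)\le t_l\quad(l\in\Lambda),\qquad\sum_{l\in\Lambda}(t_l+2)^2\le\ell\omega^2.\tag{11}$$
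Since $\sum_lt_l\le\ell\omega$, there are at most $k\,(e(1+\omega))^\ell$ possible pairs $(\Lambda,t)$.

*Step 3: disjoint events.* Fix $(\Lambda,t)$ and generate $I$ in three stages. First draw the $I_l$ with $l\notin\Lambda$. Next draw disjoint uniformly random bins $N_l$, $l\in\Lambda$, of size $q=\lfloor(n-k)/\ell\rfloor$ from the unused positions. Finally draw each $I_l$ uniformly from $N_l$. Condition on the first two stages, so that $I$ is uniform on a set $\mathcal J$ of $q^\ell$ tuples.

Attach auxiliary i.i.d. standard normals $G_j$ to all positions in the bins. For admissible $I\in\mathcal J$, let $E_I$ be the event that $V(J)>V(I)$ for every admissible $J\in\mathcal J\setminus\{I\}$ satisfying
$$G_{J_l}>t_l\quad\text{whenever }J_l\ne I_l.$$
Given $I$, the actual scores $s_lA_j^Tr^I/\|r^I\|_2$, for $j\in N_l\setminus\{I_l\}$, are also i.i.d. standard normal. By (10), the conditional probability that $f$ does not fail and (11) holds is at most $\mathbb P(E_I)$.

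The events
$$E_I\cap\{G_{I_l}>t_l\text{ for all }l\in\Lambda\}$$
are pairwise disjoint, since two of them would give both $V(J)>V(I)$ and $V(I)>V(J)$. Moreover, $E_I$ is independent of $(G_{I_l})_{l\in\Lambda}$. By (6) and (11),
$$\sum_I\mathbb P(E_I)\le\prod_{l\in\Lambda}\mathbb P(G>t_l)^{-1}\le e^{\ell\omega^2/2}.$$

*Step 4: union bound.* The probability that some penalty in the list does not fail is therefore at most
$$\binom nb\,k\left(\frac{e(1+\omega)e^{\omega^2/2}}q\right)^{\ell}.$$
Since $\ell=O(b)$, its logarithm is at most
$$b\log\frac{en}b+\log k-\ell\Big[1-(1-\epsilon)\Big(1-\frac bk\Big)-o(1)\Big]\log\frac nb.$$
If $\ell=k$, this is $-(\epsilon(k-b)-o(k))\log(n/b)$. If $\ell<k$, the first two terms total at most $(3b/\delta)\log(n/b)$, while the subtracted term is at least $(4-o(1))(b/\delta)\log(n/b)$. In both cases the logarithm tends to $-\infty$. ∎

### D. Proof of Theorem 3(b)

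Choose $h$ with $\sigma\ll h\sqrt k\ll\beta_{\min}$, so that (5) holds. We use the notation of Section B of this appendix, and may again assume $b>n^{\epsilon/4}$.

Put $t=\lfloor\gamma\delta b/2\rfloor$. Color the $k$-sets greedily so that distinct sets $S,S'$ of the same color satisfy $|S\setminus S'|>t$. This takes at most $\sum_{j\le t}\binom kj\binom nj\le n^{2t}$ colors. For a color class $\mathcal C$, define
$$\Omega(x)=\sup\{\xi^Tx:\ \|\xi_{S'}\|_2\le1\text{ for all }S'\in\mathcal C\}.$$
The oracle names $w^0$ and the class of $S$, and selects
$$f(x)=h\big(\|W^0x\|_1+\gamma\sqrt k\,\Omega(x)\big).$$
By (8), the list has at most $\binom nb$ members. For $x$ supported on $S$, $\Omega(x)=\|x\|_2$.

Let $\hat x$ minimize the objective over vectors supported on $S$. Put $\rho^0=(y-A\hat x)/(mh)$ and $g=A_S^T\rho^0$. Optimality gives $\|g\|_2\le\|w_S^0\|_2+\gamma\sqrt k$, so (9) holds with $a=b$. Also, w.h.p.,
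$$\|\hat x-x^*\|_\infty\le\|A_S^+Z\|_\infty+Ch\sqrt k=o(\beta_{\min}).$$
Thus $\hat x$ has the correct signs, and $g=W_S^0u_S+\gamma\sqrt k\,\hat x_S/\|\hat x\|_2$.

Define $\xi_S=\hat x_S/\|\hat x\|_2$, put $\xi_j=A_j^T\rho^0/(\gamma\sqrt k)$ for $j\in\mathcal D$, and set the other entries to zero. The bounded ratio of magnitudes gives $\xi_i^2\ge c'/k$ on $S$ for a constant $c'>0$. For every $S'\in\mathcal C\setminus\{S\}$ and large $n$,
$$\|\xi_{S'}\|_2^2\le1-\frac{c't}k+\frac{D^2bn^{-2c}}{\gamma^2k}<1.$$
Hence $\xi\in\partial\Omega(\hat x)$.

By (9), $A^T\rho^0-\gamma\sqrt k\,\xi$ is a subgradient of $\|W^0x\|_1$ at $\hat x$, and its entries off $S$ are strictly smaller in magnitude than the weights. So $\hat x$ is a global minimizer, and every minimizer vanishes off $S$. Full rank of $A_S$ gives uniqueness. ∎
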